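# A Delay-Tolerant Topology-Switching Protocol and Small-Noise Limits on Disconnection Time for Safe Control in Linear Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how long the agents that control a linear plant can stay off their network while keeping the estimation error below a threshold that certifies safety. Wei, Cheng, Clark, and Sinopoli recently proved that a topology-switching protocol for this problem is safe and non-Zeno, but did not bound the time it spends connected. We keep their plant, feedback gains, and barrier certificate, and replace their observer. The resulting protocol is safe and non-Zeno and tolerates delays within an explicit margin. It needs a common clock but no topology information or readiness bits. Under the hypotheses of their theorem, its long-run fraction of connected time can be made arbitrarily small.

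We then fix the length of a communication session, take a bounded barrier set, and let the noise bound $\varepsilon$ tend to zero. We associate with the plant a polynomial that is computable by linear algebra. Let $\lambda$ be the real part of its rightmost roots and $k$ their largest multiplicity. If $\lambda>0$, the best worst-case mean time between sessions over all well-posed deterministic protocols is $\lambda^{-1}[\log(1/\varepsilon)-(k-1)\log\log(1/\varepsilon)]+O(1)$, and our protocol attains it. If $\lambda<0$ and $\varepsilon$ is small, the agents eventually disconnect for good. If $\lambda=0$, we give polynomial bounds, whose orders match when $k=1$.

**Index Terms:** Multi-agent systems, intermittent connectivity, barrier certificates, decentralized fixed modes, fundamental limits.

## I. Introduction

Power grids, vehicle fleets, and robot teams are run by agents that each see part of the state, while their safety constraints involve all of it. A standard design lets every agent act on an estimate of the global state. A barrier function [3] then shows that the state is safe whenever the estimation error is below a threshold. Holding the error below that threshold generally takes communication. Event-triggered control [4] lowers the number of transmissions, but the agents must keep listening, which costs energy and exposes them to attack.

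Griffioen et al. [5] allowed agents to leave the network altogether and proved that the error converges to a target region. Wei, Cheng, Clark, and Sinopoli [1], [2] added safety. The main theorem of [1] states that, under a barrier condition and a recovery inequality, their protocol keeps the error below the threshold and is non-Zeno. Each agent must know its connected component and receive that component's readiness bits without delay, and the agents of a component must disconnect together. The theorem does not bound the connected time. In fact, if the error can grow during disconnection, the connected fraction stays above a positive constant however small the noise is (Proposition 5).

Other work answers neighboring questions. The hybrid observer of [6] handles asynchronous exchanges for a plant without inputs. In [7], the number of messages needed for finite-horizon safety is minimized over linear controllers through a convex relaxation. Classical decentralized control asks whether communication can be avoided entirely. Fixed modes obstruct time-invariant feedback [8]. Time-varying controllers can signal through the plant [9], [10] and are obstructed only by quotient fixed modes [11]. The information flow needed to move a fixed mode is studied in [12]. To our knowledge, none of these results determines how often a network must be switched on to keep a disturbed plant safe.

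This paper addresses that question. Our contributions are the following.

- We give a safe, non-Zeno protocol that uses no topology information or readiness bits and lets agents disconnect at different times. It assumes a common clock, a recovery inequality implied by that of [1], and an initial error margin that covers the delay. Under the hypotheses of [1], its duty cycle can be made arbitrarily small (Corollary 1).
- For a bounded barrier set, we bound the disconnection time of every well-posed deterministic safe protocol, including nonlinear and event-triggered ones (Propositions 3 and 4).
- For small noise, we show that the protocol is optimal up to an additive constant in the time between sessions when $\lambda>0$, and up to a constant factor when $\lambda=0$ and $k=1$ (Theorem 1).
- We show by example that the second-order term is not determined by the Jordan blocks seen across cuts of the agent set.

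The protocol splits a centralized observer into local summands, following Speyer [13], and predicts between sessions as in model-based networked control [14]. Signaling through the plant goes back to [9], and our case $\lambda<0$ is a bounded-noise counterpart of [11]. The converse is in the spirit of the reduction to linear strategies in team theory [15], [16]. The new ingredients are the polynomial $\psi$ of Section II-E, the converse in terms of $\psi$, and a correction applied midway between sessions that attains the converse.

Section II gives the model and Section III states the problem. Section IV develops the protocol and proves the main theorem. Section V covers computation, Section VI gives two examples, and Section VII concludes.

## II. Model and Preliminaries

### A. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\dagger$ for the pseudoinverse, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. Distances between matrices use the Frobenius norm. A subscript $\mathbb C$ denotes complexification. The constants in $O(\cdot)$, $\lesssim$, and $\asymp$ may depend on the plant, the gains, the certificates, and the frame length $\Delta$. They do not depend on the noise level, the execution, or the time between sessions.

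### B. System Model

There are $N\ge2$ agents and a known plant
$$\dot x=Ax+\sum_{i=1}^N B_iu_i+w,\qquad y_i=C_ix+v_i,\qquad u_i=K_i\hat x_i. \tag{1}$$
Here $x\in\mathbb R^n$, and $\hat x_i$ is agent $i$'s estimate of $x$. Let $C$ and $v$ stack the $C_i$ and $v_i$. Measurable disturbances are *admissible* if
$$w^\top Q_ww\le\varepsilon^2,\qquad v^\top R_vv\le\varepsilon^2$$
at all times, where $Q_w,R_v\succ0$ and $\varepsilon\in(0,1]$ are known. The model of [1] is the case $\varepsilon=1$.

Put $E_i=B_iK_i$, $E=[E_1\cdots E_N]$, and $A_{bk}=A+\sum_iE_i$. Let $e$ stack the errors $e_i=x-\hat x_i$. Then
$$\dot x=Ax+\sum_iE_i\hat x_i+w=A_{bk}x-Ee+w. \tag{2}$$
For a given $P_e\succ0$, set $\bar P=I_N\otimes P_e$, $P=NP_e$, and $V_e(e)=e^\top\bar Pe$. With $\mathcal I=[I_n\cdots I_n]^\top$, we have $V_e(\mathcal I\xi)=\xi^\top P\xi$.

### C. Communication Model

Each agent is in connected mode (CM) or disconnected mode (DM). An agent in DM neither sends nor receives. Time is divided into *frames* $[l\Delta,(l+1)\Delta)$, $l=0,1,\dots$

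**Assumption 1.** The agents share a clock. If all of them enter CM at the start of a frame, each holding a vector in $\mathbb R^n$, then each can learn the sum of these vectors and return to DM within that frame.

We call such a frame a *session*. On a connected graph with delay at most $\delta$ per hop, flooding labeled vectors provides sessions for any $\Delta>N\delta$. An agent may leave $\delta$ time units after it has received and forwarded all $N$ vectors, and it need not know the graph. The model of [1] has no delay, so it permits every $\Delta>0$.

### D. Barrier Certificate

Let $h$ and $b$ be polynomials. The safe set is $\mathcal C=\{h\ge0\}$ and the barrier set is $\mathcal B=\{b\ge0\}$. Let $\alpha_b$ be an extended class-$\mathcal K$ function such that $\alpha_b(b(x))$ is polynomial.

**Assumption 2.** We have $x(0)\in\mathcal B$ and $\nabla b\neq0$ on $\partial\mathcal B$. There are sum-of-squares (SOS) multipliers $s_h,s_b,s_\Phi,s_w$ such that $h-s_hb$ and
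$$\nabla b^\top(A_{bk}x-Ee+w)+\alpha_b(b)-s_bb-s_\Phi(1-V_e)-s_w(1-w^\top Q_ww)$$
are SOS.

**Proposition 1** ([1, Proposition 1])**.** Under Assumption 2, if $w$ is admissible and $V_e(e(t))\le1$ for all $t$, then the solution of (2) satisfies $x(t)\in\mathcal B\subseteq\mathcal C$ for all $t$.

The barrier inequality holds for every value of $e$ with $V_e(e)\le1$. The proposition therefore does not depend on how the estimates are generated, and they may jump.

### E. Signaling Through the Plant

Let $\mathcal R_j$ be the reachable subspace of $(A,E_j)$, and let $\mathcal U_i$ be the unobservable subspace of $(C_i,A)$. Both are $A$-invariant. Write $i\to j$ if $\mathcal R_i\not\subseteq\mathcal U_j$, that is, if agent $i$ can influence $y_j$. Let $\preceq$ be the reflexive and transitive closure of $\to$. Define
$$\mathcal M_{ji}=\{X\in\mathbb R^{n\times n}:\operatorname{im}X\subseteq\mathcal R_j,\ X\mathcal U_i=0\},\qquad \mathcal M=\sum_{i\preceq j}\mathcal M_{ji}.$$
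A matrix in $\mathcal M_{ji}$ maps what agent $i$ can observe to what agent $j$ can move.

**Definition 1.** Let $\psi$ be the monic real polynomial of least degree with $\psi(A)\in\mathcal M$. Let $\lambda$ be the largest real part of a root of $\psi$, with $\lambda=-\infty$ if $\psi=1$. When $\psi\ne1$, let $k$ be the largest multiplicity of a root with real part $\lambda$. Put
$$g(t)=\operatorname{dist}(e^{At},\mathcal M).$$

By the Cayley–Hamilton theorem, $\deg\psi\le n$.

**Lemma 1.**

(a) $\mathcal M$ is a two-sided ideal of the algebra $\mathcal A=\mathbb R[A]+\mathcal M$. A real polynomial $f$ satisfies $f(A)\in\mathcal M$ if and only if $\psi$ divides $f$.

(b) If $\psi\ne1$, then $g(t)\asymp(1+t)^{k-1}e^{\lambda t}$ for $t\ge0$.

(c) There is $\tilde A\in A+\mathcal M$ each of whose eigenvalues is $-1$ or a root of $\psi$. It satisfies $e^{\tilde At}-e^{At}\in\mathcal M$ for all $t$. If $\lambda=0$ and $k=1$, its eigenvalues on the imaginary axis can be taken semisimple.

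(d) For each root $\mu$ of $\psi$ with $\operatorname{Re}\mu\ge0$, there is $\chi\in\mathbb C^n$ with $(A-\mu I)\chi\in\mathcal M_{\mathbb C}\chi$ and $\chi\notin\mathcal M_{\mathbb C}\chi$.

Appendix A contains the proof.

## III. Problem Formulation

A *protocol* gives each agent a deterministic causal rule for its estimate, its mode, and its messages. The rule may use the model, the clock, the agent's initial estimate and measurements, and whatever it has received in CM. Memory and message size are unrestricted.

We require protocols to be well posed. For every group of agents and any prescribed signals of the other agents, the plant and the rules of the group must have a unique solution. This solution must depend measurably on finite-dimensional parameters in $w$.

A protocol is *safe* if $V_e(e(t))\le1$ and $x(t)\in\mathcal B$ for all $t$. This must hold for all admissible disturbances and all initial conditions allowed by Assumption 2 and Assumption 3 below.

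A frame is *busy* if some agent is in CM at some time in it. The *duty cycle* of a protocol is
$$\sup_{\text{executions}}\ \limsup_{l\to\infty}\ \frac{\#\{\text{busy frames among the first }l\}}{l}.$$
It bounds the long-run fraction of time that any agent is connected. The *mean period* is $\Delta$ divided by the duty cycle, and may be infinite. Let $T^\star(\varepsilon)$ be the supremum of the mean periods of safe protocols.

**Problem 1.** Construct a safe, non-Zeno protocol whose mean period is as close as possible to $T^\star(\varepsilon)$.

## IV. Topology-Switching Protocol

Section IV-A shows that one session recovers a centralized estimate. Section IV-B slows the growth of the error between sessions, and Section IV-C assembles the protocol. Section IV-D proves limits for all protocols. Section IV-E states the main theorem.

### A. Recovery Condition and Error Bound After a Session

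If every agent propagates $\dot{\hat x}_i=A_{bk}\hat x_i$, then
$$\dot e=A_0e+\mathcal Iw,\qquad A_0=I_N\otimes A_{bk}-\mathcal IE. \tag{3}$$
Note that $A_0\mathcal I=\mathcal IA$. Choose $a\ge0$ such that $2a\bar P-A_0^\top\bar P-\bar PA_0$ is positive semidefinite. Put $c_w=\|P^{1/2}Q_w^{-1/2}\|$ and
$$\rho_\varepsilon(\tau,z)=e^{a\tau}\sqrt z+\varepsilon c_w\int_0^\tau e^{as}\,ds.$$
By variation of constants, every solution of (3) satisfies
$$\sqrt{V_e(e(t+\tau))}\le\rho_\varepsilon\bigl(\tau,V_e(e(t))\bigr). \tag{4}$$

**Assumption 3.** There are $L=[L_1\cdots L_N]$, $\alpha>0$, and $\beta_w,\beta_v\ge0$ such that
$$\begin{bmatrix}(A-LC)^\top P+P(A-LC)+\alpha P&P&-PL\\ P&-\beta_wQ_w&0\\ -L^\top P&0&-\beta_vR_v\end{bmatrix} \tag{5}$$
is negative semidefinite. Put $\gamma_{\min}=(\beta_w+\beta_v)/\alpha$. A known $\gamma_0\in[\gamma_{\min},1)$ satisfies $V_e(e(0))\le\gamma_0$ and $\rho_1(2\Delta,\gamma_0)\le1$.

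The last inequality is the delay margin. Since $\gamma_0<1$, it holds for all small $\Delta$.

Agent $i$ runs a filter $z_i$ and a predictor $\bar x_i$, and adds a *correction* $\nu_i$:
$$\dot z_i=(A-LC)z_i+L_iy_i+E_i\hat x_i,\qquad \dot{\bar x}_i=A_{bk}\bar x_i,\qquad \hat x_i=\bar x_i+\nu_i. \tag{6}$$
The initial values are $z_i(0)=\hat x_i(0)/N$ and $\bar x_i(0)=\hat x_i(0)$. Corrections are zero during sessions. In a session starting at $t_s$, agent $i$ contributes the vector
$$\zeta_i=e^{A\Delta}z_i(t_s)+\int_0^\Delta e^{A(\Delta-s)}E_ie^{A_{bk}s}\bar x_i(t_s)\,ds. \tag{7}$$
At time $t_s+\Delta$, every agent resets $\bar x_i$ to $\sum_j\zeta_j$.

After the first reset, the predictors equal a common $\bar x$. Between resets, the deviation $d=x-\bar x$ obeys
$$\dot d=Ad+\sum_jE_j\nu_j+w,\qquad y_i-C_i\bar x=C_id+v_i,\qquad e_i=d-\nu_i. \tag{8}$$
Define $\xi=x-\sum_iz_i$ and the certificate
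$$Z(t)=\varepsilon^2\gamma_{\min}+(\gamma_0-\varepsilon^2\gamma_{\min})e^{-\alpha t}\le\gamma_0.$$

**Lemma 2.** Under Assumptions 1 and 3, for any corrections, $\xi(t)^\top P\xi(t)\le Z(t)$ for all $t$. A session starting at $t_s$ ends with
$$d(t_s+\Delta)=e^{A\Delta}\xi(t_s)+\int_0^\Delta e^{A(\Delta-s)}w(t_s+s)\,ds. \tag{9}$$
If the corrections then stay zero, $\sqrt{V_e(e(t))}\le\rho_\varepsilon(t-t_s,Z(t_s))$ from time $t_s+\Delta$ until the next reset.

*Proof.* Summing the filters gives $\dot\xi=(A-LC)\xi+w-Lv$. By (5),
$$\tfrac{d}{dt}\,\xi^\top P\xi\le-\alpha\,\xi^\top P\xi+\varepsilon^2(\beta_w+\beta_v).$$
Since $\xi(0)$ is the mean of the $e_i(0)$, convexity gives $\xi(0)^\top P\xi(0)\le\gamma_0$. The first claim follows by comparison.

During the session, $\hat x_i(t_s+s)=e^{A_{bk}s}\bar x_i(t_s)$. Subtracting $\sum_i\zeta_i$ from the solution of (2) gives (9). With zero corrections, $e=\mathcal Id$. By (8), (9), and $A_0\mathcal I=\mathcal IA$, this agrees with the solution of (3) started from $\mathcal I\xi(t_s)$ at time $t_s$. Now apply (4). ∎

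### B. Error Bounds in Disconnected Mode

Disconnected agents can change the one-frame transition matrix of $d$ by any element of $\mathcal M$.

**Lemma 3.** Shift time so that a frame is $[0,\Delta)$. For every $M\in\mathcal M$ there are corrections $\nu_i$, each a causal linear function of $y_i-C_i\bar x$ on that frame, such that (8) satisfies
$$|d(\Delta)-(e^{A\Delta}+M)d(0)|\lesssim(1+\|M\|)\,\varepsilon, \tag{10}$$
$$\sup_{[0,\Delta)}\Bigl(|d|+\sum_i|\nu_i|\Bigr)\lesssim(1+\|M\|)(|d(0)|+\varepsilon). \tag{11}$$
The constants do not depend on $M$.

Appendix B contains the proof. We now choose the matrices $M$. Define
$$\phi(H)=\begin{cases}1,&\lambda<0,\\ 1+H,&\lambda=0,\ k=1,\\ (1+H)^n,&\lambda=0,\ k\ge2,\\ (1+H)^{k-1}e^{\lambda H},&\lambda>0.\end{cases}$$

**Proposition 2.** Under Assumptions 1 and 3, there is a constant $c_\star$, independent of $\varepsilon$ and $m$, with the following property. Let a session start at $t_s$ with $Z(t_s)\le\varepsilon^2$. Let it be followed by $m\ge1$ frames in DM and then by another session. The corrections in those $m$ frames can be chosen so that
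$$\sqrt{V_e(e(t))}\le c_\star\,\varepsilon\,\phi(m\Delta),\qquad t_s+\Delta\le t<t_s+(m+2)\Delta.$$
If $\lambda<0$, one may take $m=\infty$.

*Proof.* Put $H=m\Delta$ and $F=e^{\tilde A\Delta}$, with $\tilde A$ from Lemma 1(c). Let $d_l=d(t_s+(l+1)\Delta)$ for $0\le l\le m$. By Lemma 2, $|d_0|\lesssim\varepsilon$. In the frame that begins with $d_l$, $l<m$, apply Lemma 3 with $M=F-e^{A\Delta}+X_l$, where $X_l\in\mathcal M$ is chosen below. Then
$$d_q=\sum_{p=0}^q\Phi_{q,p}\,\delta_p,\qquad \Phi_{q,p}=(F+X_{q-1})\cdots(F+X_p), \tag{12}$$
where $\Phi_{p,p}=I$, $\delta_0=d_0$, and $|\delta_{l+1}|\lesssim(1+\|X_l\|)\varepsilon$. During the closing session, $|d|\lesssim|d_m|+\varepsilon$. Set $X_m=0$. By (8) and (11), it suffices to prove
$$(1+\|X_q\|)(|d_q|+\varepsilon)\lesssim\varepsilon\,\phi(H),\qquad 0\le q\le m. \tag{13}$$

*Case $\lambda\le0$.* Take every $X_l=0$. By Lemma 1(c), the norms $\|F^l\|$ are summable if $\lambda<0$. They are bounded if $\lambda=0$ and $k=1$, and are $O((1+l)^{n-1})$ otherwise. Summing (12) gives (13).

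*Case $\lambda>0$.* The matrix $\tilde A$ may have Jordan blocks longer than $k$. One correction halfway through removes their excess growth.

Let $\Pi$ be the spectral projector of $\tilde A$ for the eigenvalues with real part $\lambda$, and put $U_l=F^l\Pi$ for $l\in\mathbb Z$. These matrices are real polynomials in $\tilde A$, so they lie in $\mathcal A$. They satisfy
$$\|U_l\|\lesssim(1+|l|)^ne^{\lambda l\Delta}.$$
In particular, $\sum_{l\le0}\|U_l\|<\infty$. Choose $\lambda'\in(\lambda/2,\lambda)$ larger than the real parts of all other eigenvalues of $\tilde A$. Then $\|F^l(I-\Pi)\|\lesssim e^{\lambda'l\Delta}$ for $l\ge0$.

Let $G$ be the element of $e^{AH}+\mathcal M$ of least Frobenius norm, so that $\|G\|\le g(H)$. Put $\ell=\lfloor m/2\rfloor$. Take $X_l=0$ for $l\ne\ell$, and
$$X_\ell=U_{\ell+1-m}\,(G-F^m)\,U_{-\ell}. \tag{14}$$
Since $G-F^m\in\mathcal M$, Lemma 1(a) gives $X_\ell\in\mathcal M$. Also $\|G-F^m\|\lesssim(1+m)^ne^{\lambda H}$. The exponential factors in (14) therefore cancel up to a constant, and $\|X_\ell\|\lesssim(1+m)^{3n}$.

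For $p\le\ell<q$,
$$\Phi_{q,p}=F^{q-p}+F^{q-\ell-1}X_\ell F^{\ell-p}=F^{q-p}(I-\Pi)+U_{q-m}\,G\,U_{-p}.$$
For these $p$ we have $|\delta_p|\lesssim\varepsilon$. Their total contribution to (12) is thus at most a constant times
$$\varepsilon(1+m)e^{\lambda'H}+\varepsilon\,g(H)\,\|U_{q-m}\|\sum_{p\ge0}\|U_{-p}\|\lesssim\varepsilon\,\phi(H),$$
by Lemma 1(b).

Every other term of (12) has $\Phi_{q,p}=F^{q-p}$ with $q-p\le m/2$. These terms contribute $O(\varepsilon(1+m)^{4n+1}e^{\lambda H/2})$, which is $O(\varepsilon\phi(H))$. This proves (13) for $q\ne\ell$. Finally, $|d_\ell|\lesssim\varepsilon(1+m)^{n+1}e^{\lambda H/2}$, so (13) also holds for $q=\ell$. ∎

### C. Decentralized Protocol

Let $m_0(t)$ be the largest integer $m\ge0$ with $\rho_\varepsilon((m+2)\Delta,Z(t))\le1$. It exists by Assumption 3. Let
$$m_\star=\sup\{m\in\{1,2,\dots\}:c_\star\varepsilon\phi(m\Delta)\le1\},$$
with $m_\star=0$ if the set is empty. The value $m_\star=\infty$ can occur only when $\lambda<0$.

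**Algorithm 1** (agent $i$). Run (6) at all times, and start with $t_s=0$.

1. At $t_s$, set $\nu_i=0$, enter CM, and contribute $\zeta_i$. Return to DM once this agent's part of the summation is done.
2. At $t_s+\Delta$, reset $\bar x_i$ to $\sum_j\zeta_j$.
3. If $Z(t_s)\le\varepsilon^2$ and $m_\star>m_0(t_s)$, set $m=m_\star$ and apply the corrections of Proposition 2. Otherwise set $m=m_0(t_s)$ and keep $\nu_i=0$.
4. Stay in DM for $m$ frames. Replace $t_s$ by $t_s+(m+1)\Delta$ and go to step 1.

All agents compute the same $m$, so they need no messages to agree on the next session. Let $T_{\rm alg}(\varepsilon)$ denote the mean period of Algorithm 1.

### D. Limits for Every Safe Protocol

Throughout this subsection, $\mathcal B\subseteq\{|x|\le r_{\mathcal B}\}$ and $q_w=\|Q_w\|^{-1/2}$. Call a set $\mathcal D$ of agents *closed* if $i\preceq j$ and $j\in\mathcal D$ imply $i\in\mathcal D$. Put $\mathcal U_{\mathcal D}=\bigcap_{i\in\mathcal D}\mathcal U_i$, with $\mathcal U_\varnothing=\mathbb R^n$.

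**Lemma 4.** Let $\mathcal D$ be closed. Consider two executions that agree before $t_0$, have the same $v$, and have disturbances satisfying $w-w'\in\mathcal U_{\mathcal D}$ on $[t_0,t_1)$. Suppose the agents of $\mathcal D$ are in DM on $[t_0,t_1)$ in the first execution. Then their modes and estimates on $[t_0,t_1)$ are the same in both executions.

*Proof.* Closedness gives $\mathcal R_j\subseteq\mathcal U_{\mathcal D}$ for $j\notin\mathcal D$. The subspace $\mathcal U_{\mathcal D}$ is $A$-invariant and is annihilated by $C_i$ for $i\in\mathcal D$.

Keep the signals of $\mathcal D$ from the first execution, and take the disturbance and the other agents' signals from the second. The state changes only within $\mathcal U_{\mathcal D}$, so the measurements of $\mathcal D$ do not change. These agents also receive nothing. Their signals therefore solve the equations of the group $\mathcal D$ in the second execution, and uniqueness gives the claim. ∎

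**Proposition 3.** Suppose that
$$\varepsilon q_w\int_0^Tg(s)\,ds>n^{3/2}r_{\mathcal B}. \tag{15}$$
Under any safe protocol, every execution up to a time $t_0$ has an admissible continuation in which some agent is in CM during $[t_0,t_0+T)$. Consequently, $T^\star(\varepsilon)\le T+\Delta$.

*Proof.* The orthogonal projection of $\mathbb R[A]$ onto $\mathcal M^\perp$ has dimension at most $n$. For an orthonormal basis $\{\Lambda_l\}$ of it, $g(s)\le\sum_l|\langle\Lambda_l,e^{As}\rangle|$. Hence some $\Lambda\perp\mathcal M$ with $\langle\Lambda,\Lambda\rangle=1$ satisfies
$$\int_0^T|\langle\Lambda,e^{As}\rangle|\,ds\ge\frac1n\int_0^Tg(s)\,ds. \tag{16}$$
Put $\sigma(s)=\operatorname{sign}\langle\Lambda,e^{As}\rangle$ and $\Gamma=\int_0^T\sigma(s)e^{As}ds$. For a unit vector $\theta\in\mathbb R^n$, continue the execution with the admissible signals
$$v=0,\qquad w(t_0+T-s)=\varepsilon q_w\,\sigma(s)\,\theta.$$

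Suppose that, for every $\theta$, all agents stay in DM on $[t_0,t_0+T)$. The state at $t_0+T$ is
$$x_\theta=e^{AT}x(t_0)+\varepsilon q_w\Gamma\theta+\sum_jf_j(\theta),$$
where $f_j(\theta)\in\mathcal R_j$ is the effect of agent $j$'s input. Each $f_j$ is measurable. It is also bounded, because safety bounds $x$ and $e$.

Let $\theta$ be uniform on the unit sphere, and put $Y_j=n\,\mathbb E[f_j(\theta)\theta^\top]$. We claim that $Y_j\in\mathcal M$. Take the closed set $\mathcal D=\{i:i\preceq j\}$ and a unit vector $u\in\mathcal U_{\mathcal D}$. The reflection $\theta\mapsto\theta-2(u^\top\theta)u$ preserves the distribution of $\theta$. It preserves $f_j(\theta)$ by Lemma 4, and it reverses the sign of $u^\top\theta$. Thus $Y_ju=0$. The rows of $Y_j$ therefore lie in $\mathcal U_{\mathcal D}^\perp=\sum_{i\preceq j}\mathcal U_i^\perp$, and its columns lie in $\mathcal R_j$. This proves the claim.

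Since $\mathbb E\theta=0$ and $n\,\mathbb E[\theta\theta^\top]=I$,
$$n\,\mathbb E[x_\theta\theta^\top]=\varepsilon q_w\Gamma+\sum_jY_j.$$
Pairing with $\Lambda$ removes the $Y_j$ and gives
$$\varepsilon q_w\langle\Lambda,\Gamma\rangle=n\,\mathbb E[x_\theta^\top\Lambda\theta]\le n\,r_{\mathcal B}\bigl(\mathbb E|\Lambda\theta|^2\bigr)^{1/2}=\sqrt n\,r_{\mathcal B}.$$
Together with (16), this contradicts (15).

For the last assertion, apply the first one successively on blocks of $\lceil T/\Delta\rceil$ frames. By causality, this yields one execution with a busy frame in every block. ∎

Proposition 3 concerns the worst disturbance. The next result shows that, when $\lambda>0$, event triggering cannot improve the leading term even on executions with no disturbance.

**Proposition 4.** Let $\lambda\ge0$. Consider any safe protocol and any execution with $w^\top Q_ww\le\varepsilon^2/4$. If all agents are in DM on $[t_0,t_0+T)$, then $\varepsilon\int_0^Te^{\lambda s}ds\lesssim1$, with a constant independent of the protocol.

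*Proof.* Take a root $\mu=\lambda+\mathrm i\omega$ of $\psi$ and a unit vector $\chi$ from Lemma 1(d). Let $\mathcal D$ consist of the agents $j$ such that $\chi\in(\mathcal U_i)_{\mathbb C}$ for all $i\preceq j$. This set is closed, $\chi\in(\mathcal U_{\mathcal D})_{\mathbb C}$, and
$$\mathcal R:=\sum_{j\notin\mathcal D}(\mathcal R_j)_{\mathbb C}=\mathcal M_{\mathbb C}\chi.$$
Thus $\chi\notin\mathcal R$, and $e^{As}\chi\equiv e^{\mu s}\chi$ modulo $\mathcal R$.

Form two further admissible executions by adding to $w(t_0+T-s)$, for $0\le s\le T$, the real and the imaginary part of $\frac12\varepsilon q_we^{-\mathrm i\omega s}\chi$. By Lemma 4, the inputs of $\mathcal D$ do not change. The states $x,x',x''$ of the three executions at $t_0+T$ therefore satisfy
$$(x'-x)+\mathrm i(x''-x)\equiv\tfrac12\varepsilon q_w\Bigl(\int_0^Te^{\lambda s}ds\Bigr)\chi\pmod{\mathcal R}.$$
The left side has norm at most $2\sqrt2\,r_{\mathcal B}$, and $\chi$ is at positive distance from $\mathcal R$. ∎

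### E. Non-Zeno Behavior, Safety, and Optimality

Let $\tau_\varepsilon>0$ solve $\rho_\varepsilon(\tau_\varepsilon,\varepsilon^2\gamma_{\min})=1$. It does not depend on $\Delta$.

**Theorem 1.** Let Assumptions 1–3 hold. For every $\varepsilon\in(0,1]$, Algorithm 1 has the following properties.

(i) $V_e(e(t))\le1$ and $x(t)\in\mathcal B\subseteq\mathcal C$ for all $t\ge0$.

(ii) The protocol is non-Zeno, and $T_{\rm alg}(\varepsilon)\ge\tau_\varepsilon-2\Delta$.

Suppose also that $\mathcal B$ is bounded, and let $\varepsilon\to0$ with all other data fixed.

(iii) If $\lambda>0$, then both $T_{\rm alg}(\varepsilon)$ and $T^\star(\varepsilon)$ equal
$$\frac1\lambda\Bigl(\log\frac1\varepsilon-(k-1)\log\log\frac1\varepsilon\Bigr)+O(1). \tag{17}$$

(iv) If $\lambda=0$, then $\varepsilon^{-1/n}\lesssim T_{\rm alg}(\varepsilon)\le T^\star(\varepsilon)\lesssim\varepsilon^{-1/k}$. If also $k=1$, both periods are of order $1/\varepsilon$.

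(v) If $\lambda<0$ and $\varepsilon$ is small enough, all agents stay in DM after a finite time.

*Proof.* On the first frame, the error follows (3), so (4) and Assumption 3 give $V_e\le1$. Each later time lies in an interval $[t_s+\Delta,t_s+(m+2)\Delta)$ that runs from one reset to the next. Without corrections, Lemma 2 and the definition of $m_0$ give $V_e\le1$ there. With corrections, Proposition 2 and the definition of $m_\star$ do so. Proposition 1 now yields (i). In particular, $T_{\rm alg}\le T^\star$.

Sessions start at least $\Delta$ apart, and an agent connects and disconnects once per session. This excludes Zeno behavior. Let $\tau(t)$ solve $\rho_\varepsilon(\tau(t),Z(t))=1$. Then $\tau(t)\to\tau_\varepsilon$ and $m_0(t)+2=\lfloor\tau(t)/\Delta\rfloor$. The next session after $t_s$ thus starts at least $(m_0(t_s)+1)\Delta>\tau(t_s)-2\Delta$ later. This proves (ii).

Since $\gamma_{\min}<1$, we have $Z(t)\le\varepsilon^2$ after a finite time. From then on $m\ge m_\star$, so $T_{\rm alg}\ge(m_\star+1)\Delta$. If $\lambda<0$ and $c_\star\varepsilon\le1$, then $m_\star=\infty$, which proves (v). If $\lambda\ge0$, then $\phi$ is increasing, and the maximality of $m_\star$ gives
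$$c_\star\,\varepsilon\,\phi(T_{\rm alg})>1. \tag{18}$$

By Lemma 1(b), for $T\ge1$ the integral $\int_0^Tg$ is at least a constant times $T^{k-1}e^{\lambda T}$ if $\lambda>0$, and at least a constant times $T^k$ if $\lambda=0$. For $\lambda=0$, (18) and Proposition 3 give (iv). For $\lambda>0$ and any constant $c>0$, the solution of $c\,\varepsilon\,T^{k-1}e^{\lambda T}=1$ has the form (17), as one sees by taking logarithms. So (18) bounds $T_{\rm alg}$ from below, and Proposition 3 bounds $T^\star$ from above, by expressions of that form. This proves (iii). ∎

We now compare this result with [1, Theorem 1]. That theorem assumes a delay-free network, Assumption 2, $\varepsilon=1$, $V_e(e(0))\le1$, and a recovery condition. The condition requires $\gamma_{\min}<\gamma_{\rm off}<1$ and negative semidefiniteness of
$$\begin{bmatrix}A_e^\top\bar P+\bar PA_e+\alpha\bar P&\bar P\mathcal I&-\bar PJ\\ \mathcal I^\top\bar P&-\beta_wQ_w&0\\ -J^\top\bar P&0&-\beta_vR_v\end{bmatrix}. \tag{19}$$
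Here $J=\operatorname{diag}(NL_i)$ and $A_e=A_0-\operatorname{diag}(NL_iC_i)-\eta(\mathcal L\otimes I_n)$, where $\eta$ is a coupling gain and $\mathcal L$ is the Laplacian of the connected network.

**Corollary 1.** Under the hypotheses of [1, Theorem 1], with all clocks started at $t=0$, there is for every sufficiently small $\Delta$ a non-Zeno protocol that keeps $V_e\le1$ and $x\in\mathcal B\subseteq\mathcal C$ and has duty cycle at most $\Delta/(\tau_1-2\Delta)$.

*Proof.* We have $\mathcal I^\top\bar P\mathcal I=P$, $\mathcal I^\top\bar PJ=PL$, and $\mathcal I^\top\bar PA_e\mathcal I=P(A-LC)$. Congruence by $\operatorname{diag}(\mathcal I,I,I)$ therefore turns (19) into (5).

Run one full-connectivity interval of the protocol of [1] from $t=0$. By [1, Lemma 2], $V_e\le1$ throughout this finite interval and $V_e\le\gamma_{\rm off}$ at its end. The state stays in $\mathcal B$ by Proposition 1. Assumptions 1–3 then hold with $\gamma_0=\gamma_{\rm off}$ and any small $\Delta$. Switch to Algorithm 1 and apply Theorem 1(i)–(ii). ∎

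For fixed gains and $P_e$, the protocol of [1] has no such property. Let $A_e(\mathcal L)$ be its error matrix under an arbitrary topology $\mathcal L$. Let $\mu(\mathcal L)$ be the largest eigenvalue of $\bar P^{-1/2}(A_e(\mathcal L)^\top\bar P+\bar PA_e(\mathcal L))\bar P^{-1/2}$. The constant $\bar\alpha>0$ of [1, (27)] bounds $-2\operatorname{tr}A_e(\mathcal L)/(Nn)$ from above for every $\mathcal L$. Neither $\mu$ nor $\bar\alpha$ depends on the noise level or on $\gamma_{\rm off}$.

**Proposition 5.** If $\mu(0)>0$, then under the protocol of [1] every agent is in CM for at least a fraction $\mu(0)/(\mu(0)+\bar\alpha)$ of every interval $[0,t]$.

*Proof.* In that protocol, agent $i$ keeps a scalar certificate $U_i$. It starts at $1$, jumps only when it is reset to $1$, and is at most $1$ in DM.

Outside full connectivity, [1, Lemmas 5 and 6] give $\frac d{dt}\log U_i\ge\bar\mu_i$. The coefficient satisfies $\bar\mu_i\ge\mu(\mathcal L)$ always, and its definition gives $\bar\mu_i\ge\mu(0)$ in DM. A largest eigenvalue is at least the mean eigenvalue, so $\mu(\mathcal L)\ge-\bar\alpha$. Under full connectivity, $\frac d{dt}\log U_i\ge-\alpha\ge-\bar\alpha$ by [1, Lemma 3].

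Thus $\min\{\log U_i,0\}$ starts at zero and never jumps down. It rises at rate at least $\mu(0)$ in DM and falls at rate at most $\bar\alpha$ in CM. Since it is never positive, the times spent in the two modes satisfy $\mu(0)\,t_{\rm DM}\le\bar\alpha\,t_{\rm CM}$. ∎

## V. Computing the Certificates

By the proof of Corollary 1, any output of the alternating method in [1, Section V] supplies Assumption 2 and (5). One may also use (5) in place of (19) in that method. This removes the graph and the coupling gain from the recovery constraint.

The remaining quantities need no enumeration of topologies or cuts. Compute the $\mathcal R_j$, the $\mathcal U_i$, the relation $\preceq$, and a basis of $\mathcal M$. The first linear dependence among $I,A,A^2,\dots$ modulo $\mathcal M$ gives $\psi$.

To obtain the idempotent $S$ of Appendix A, start from $S=0$. While a basis element $X$ of $(I-S)\mathcal M(I-S)$ has nonzero trace, add to $S$ the projector onto $\operatorname{im}X^n$ along $\ker X^n$. The rank of $S$ increases, so there are at most $n$ steps. At termination, $(I-S)\mathcal M(I-S)$ is traceless, which is the only consequence of maximality used in the proof. In exact arithmetic, $\psi$ and $S$ therefore take polynomially many operations in the size of the plant data.

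The constant $c_\star$ is obtained from the estimates in Lemma 3 and Proposition 2. It involves inverse Gramians, so it can be large when frames are short or couplings are weak. Parts (i) and (ii) of Theorem 1 hold whatever its size.

## VI. Case Study

### A. Interconnected Microgrids

The linear microgrid model of [1, Section VI] has phases $q$ and frequencies $r=\dot q$. Agent $i$ measures $(q_i,r_i)$ and drives $\dot r_i$ through a nonzero gain $K_i$. Hence
$$A_\kappa=A-\begin{bmatrix}0&0\\ \kappa^2I&2\kappa I\end{bmatrix}\in A+\mathcal M$$
for every $\kappa$. In the coordinates $(q,r/\kappa)$, the matrix $A_\kappa/\kappa$ tends to the Hurwitz matrix $\left[\begin{smallmatrix}0&I\\-I&-2I\end{smallmatrix}\right]$ as $\kappa\to\infty$. By Lemma 1(a), $\psi$ divides the characteristic polynomial of $A_\kappa$, so $\lambda<0$.

In the simulation of [1], agents are connected about 77% of the time. For the linear model with the same disturbance bounds, Corollary 1 makes the long-run fraction arbitrarily small. For sufficiently small noise, Theorem 1(v) ends communication after a finite time. We have not evaluated that noise threshold numerically.

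### B. A Second-Order Term That Cuts Do Not Detect

Let $n=4$, $N=5$, and $A=\left[\begin{smallmatrix}I_2&0\\ I_2&I_2\end{smallmatrix}\right]$. Take pairwise independent vectors $\mathbf c_1,\mathbf c_2,\mathbf c_3\in\mathbb R^2$ and nonzero vectors $\mathbf b_j\in\mathbb R^2$. For $j\le3$, put
$$C_j=[\,\mathbf c_j^\top\ \ 0\,],\qquad E_j=\begin{bmatrix}0&0\\ \mathbf b_j\mathbf c_j^\top&0\end{bmatrix}.$$
Agent 4 has $C_4=0$ and $E_4=-A-I-E_1-E_2-E_3$. Agent 5 has $C_5=I$ and $E_5=0$.

With $L_5=A+I$ and all other $L_i=0$, we get $A_{bk}=A-LC=-I$. Assumptions 2 and 3 then hold with $b=h=1-|x|^2$: take $P_e$, and then $Q_w$ and $R_v$, to be large multiples of the identity, and take $\Delta$ small.

Agents 1–3 cannot signal to one another, and $\mathcal M=\operatorname{span}\{E_1,E_2,E_3\}$. Consider two choices of the $\mathbf b_j$.

- If $\mathbf b_j=\mathbf c_j$, the matrices $\mathbf b_j\mathbf c_j^\top$ span the symmetric $2\times2$ matrices. Then $\psi=s-1$ and $T^\star=\log(1/\varepsilon)+O(1)$.
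- If $\mathbf b_j\perp\mathbf c_j$, they are traceless, so their span omits $I_2$. Then $\psi=(s-1)^2$ and $T^\star=\log(1/\varepsilon)-\log\log(1/\varepsilon)+O(1)$.

In both cases, every closed set $\mathcal D$ satisfies $(A-I)\mathcal U_{\mathcal D}\subseteq\sum_{j\notin\mathcal D}\mathcal R_j$. Indeed, if $\mathcal D$ contains two of agents 1–3, the left side is zero. Otherwise the right side contains $\operatorname{im}(A-I)$. So $A$ acts as the identity on every quotient $\mathcal U_{\mathcal D}/\sum_{j\notin\mathcal D}\mathcal R_j$, yet the two optimal periods differ by an unbounded amount.

## VII. Conclusion and Future Work

We obtained the safety and non-Zeno guarantees of [1] with a different observer, without topology information or readiness bits, and with an explicit bound on connected time. For a bounded barrier set and small noise, the polynomial $\psi$ decides whether communication can stop. It gives the optimal mean period up to an additive constant when $\lambda>0$, and up to a constant factor when $\lambda=0$ and $k=1$.

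When $\lambda=0$ and $k\ge2$, the exponents in our bounds differ in general, and the exact order remains open. The analysis also assumes a known linear model and a common clock. Clock drift and uncertain couplings are natural next questions.

## Appendix A: Proof of Lemma 1

(a) Invariance of $\mathcal R_j$ and $\mathcal U_i$ gives $A\mathcal M\subseteq\mathcal M$ and $\mathcal MA\subseteq\mathcal M$. Let $X\in\mathcal M_{ji}$ and $X'\in\mathcal M_{j'i'}$, with $i\preceq j$ and $i'\preceq j'$. Then $XX'\in\mathcal M_{ji'}$. If $XX'\ne0$, then $\mathcal R_{j'}\not\subseteq\mathcal U_i$, so $i'\preceq j'\preceq i\preceq j$. Hence $XX'\in\mathcal M$, and $\mathcal M$ is an ideal of $\mathcal A$. The set $\{f:f(A)\in\mathcal M\}$ is then an ideal of $\mathbb R[s]$, and $\psi$ generates it.

(b) Let $k_\mu$ be the multiplicity of a root $\mu$ of $\psi$. The seminorms
$$f\mapsto\operatorname{dist}(f(A),\mathcal M)\qquad\text{and}\qquad f\mapsto\sum_\mu\sum_{l<k_\mu}|f^{(l)}(\mu)|$$
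both vanish exactly on the multiples of $\psi$. They are therefore equivalent norms on the finite-dimensional space $\mathbb R[s]/(\psi)$. Apply them to the Hermite interpolant of $s\mapsto e^{st}$ on the spectrum of $A$. Since $\psi$ divides the minimal polynomial of $A$, this gives $g(t)\asymp\sum_\mu\sum_{l<k_\mu}t^le^{t\operatorname{Re}\mu}$, and (b) follows.

(c) We use a standard idempotent argument. Let $S\in\mathcal M$ be an idempotent of maximal rank, possibly zero. Put $\bar S=I-S$ and $\mathcal M'=\bar S\mathcal M\bar S$. The subspace $\mathcal M'\subseteq\mathcal M$ is closed under products.

Suppose some $X\in\mathcal M'$ has a nonzero eigenvalue. The spectral projector $S'$ for its nonzero eigenvalues is a real polynomial in $X$ without constant term, so $S'\in\mathcal M'$ and $SS'=S'S=0$. Then $S+S'\in\mathcal M$ is an idempotent of larger rank, a contradiction. Thus $\mathcal M'$ is traceless. Every positive power of an element of $\mathcal M'_{\mathbb C}$ then has trace zero, so every element of $\mathcal M'_{\mathbb C}$ is nilpotent.

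Set $A'=\bar SA\bar S-S\in A+\mathcal M$. By (a), $f(A')-f(A)\in\mathcal M$ for every real polynomial $f$. In particular, $\psi(A')\in\mathcal M$, and $\psi$ divides the characteristic polynomial of $A'$.

Let $A'\chi=\mu\chi$ with $\chi\ne0$ and $\mu\ne-1$. From $SA'=-S$ we get $S\chi=0$. Thus $\psi(\mu)$ is an eigenvalue of the nilpotent matrix $\bar S\psi(A')\bar S$, so $\psi(\mu)=0$. We take $\tilde A=A'$ unless $\lambda=0$ and $k=1$.

In that case, choose a real polynomial $f$ with $f\equiv s-\mu$ modulo $(s-\mu)^n$ at each eigenvalue $\mu$ of $A'$ on the imaginary axis, and $f\equiv0$ modulo $(s-\mu)^n$ at the other eigenvalues. The roots of $\psi$ on the axis are simple, so $\psi$ divides $f$. Then $\tilde A=A'-f(A')$ lies in $A+\mathcal M$, has the same eigenvalues as $A'$, and is semisimple on the axis.

In either case, $\tilde A^l-A^l\in\mathcal M$ for all $l\ge0$. Summing the exponential series gives $e^{\tilde At}-e^{At}\in\mathcal M$.

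(d) The root $\mu$ is an eigenvalue of $A'$ different from $-1$. An eigenvector $\chi$ satisfies $\bar S\chi=\chi$ and $(A-\mu I)\chi=(A-A')\chi\in\mathcal M_{\mathbb C}\chi$. If $\chi=X\chi$ for some $X\in\mathcal M_{\mathbb C}$, then $\bar SX\bar S\chi=\chi$, which contradicts nilpotency. ∎

## Appendix B: Proof of Lemma 3

For each pair $i\preceq j$ with $i\ne j$, fix a simple directed path from $i$ to $j$. Let $N_h$ be the total number of hops in these paths. Divide the frame into $2+3nN_h$ slots of equal length $\tau$. Let $\Xi_i$ be the orthogonal projector onto $\mathcal U_i^\perp$, and put
$$W_i^o=\int_0^\tau e^{A^\top s}C_i^\top C_ie^{As}ds,\qquad W_j^c=\int_0^\tau e^{As}E_jE_j^\top e^{A^\top s}ds.$$
Then $\ker W_i^o=\mathcal U_i$ and $\operatorname{im}W_j^c=\mathcal R_j$. Two operations are available on a slot $[t,t+\tau)$.

*Reading.* If all corrections vanish on the slot, agent $i$ can compute
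$$(W_i^o)^\dagger\int_0^\tau e^{A^\top s}C_i^\top(y_i-C_i\bar x)(t+s)\,ds=\Xi_id(t)+O(\varepsilon).$$

*Writing.* For $r\in\mathcal R_j$, the correction $\nu_j(t+s)=E_j^\top e^{A^\top(\tau-s)}(W_j^c)^\dagger r$ adds exactly $r$ to $d(t+\tau)$. Its size is $O(|r|)$.

In the first slot, every agent $i$ reads $\Xi_id(0)+O(\varepsilon)$. Since $\mathcal U_i$ is invariant, $\Xi_ie^{At}=\Xi_ie^{At}\Xi_i$. Agent $i$ therefore knows $\Xi_ie^{At}d(0)$ up to $O(\varepsilon)$ throughout the frame.

A scalar $\sigma$ crosses a hop $i\to j$ in three slots, during which no other agent writes. Fix $r\in\mathcal R_i$ with $\Xi_jr\ne0$. Agent $i$ writes $\sigma r$, agent $j$ reads, and agent $i$ then writes $-\sigma e^{2A\tau}r$. The second write cancels the first exactly. Earlier transmissions have also been canceled, so at the start $t$ of the middle slot,
$$d(t)=e^{At}d(0)+\sigma r+O(\varepsilon).$$
Agent $j$ subtracts its prediction from its reading and obtains $\sigma\,\Xi_jr+O(\varepsilon)$. It thus learns $\sigma$ with an error $O(\varepsilon)$ that does not depend on $\sigma$.

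Relay the $n$ coordinates of each first-slot reading along the chosen paths in this way. Each agent $j$ then holds $o_{ji}=\Xi_id(0)+O(\varepsilon)$ for every $i\preceq j$. All transmitted scalars are $O(|d(0)|+\varepsilon)$.

Fix a linear right inverse of the summation map $\bigoplus_{i\preceq j}\mathcal M_{ji}\to\mathcal M$. It gives $M=\sum_{i\preceq j}M_{ji}$ with $M_{ji}=M_{ji}\Xi_i$ and $\|M_{ji}\|\lesssim\|M\|$. In the last slot, each agent $j$ writes $\sum_{i\preceq j}M_{ji}o_{ji}\in\mathcal R_j$. These writes add $Md(0)+O(\|M\|\varepsilon)$ to $e^{A\Delta}d(0)+O(\varepsilon)$, which proves (10). Every write has size $O((1+\|M\|)(|d(0)|+\varepsilon))$, which proves (11). ∎
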